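# A short proof for congruency constrained submodular minimisation with prime power moduli

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be an integer-valued submodular function on a lattice family over a finite set $V$, and let $m$ be a prime power. By a theorem from Nägele's master's thesis, also published by Nägele, Sudakov and Zenklusen, minimising $f$ under $k$ constraints $|S\cap S_i|\equiv r_i \pmod m$ reduces to $O(|V|^{2k(m-1)})$ unconstrained minimisations over sublattices. We give a short, self-contained proof, for the same algorithm and with the same bound.

Earlier proofs turn a failure of the algorithm into an intersection-closed set system, and then show that no such system exists. Our proof needs neither step. Among the low-degree polynomials that separate an optimal set from its subsets of no larger value, we take one with the fewest terms. A single term names the elements to be guessed inside the optimal set, and complementation gives those to be guessed outside.

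## 1 Introduction

This section fixes the setting, states the theorem and reviews its known proofs. It then describes which part of those proofs we replace.

### 1.1 Submodular minimisation over lattices

Throughout, $V$ is a finite set. A *lattice* on $V$ is a family $\mathcal L\subseteq 2^V$ closed under union and intersection. A function $f\colon\mathcal L\to\mathbb Z$ is *submodular* if
$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)\qquad\text{for all }X,Y\in\mathcal L .$$
A *minimal minimiser* of $f$ over a family is a minimiser that properly contains no other minimiser.

If $f$ is given by a value oracle and $\mathcal L$ by its usual digraph encoding, then $f$ can be minimised in polynomial time [3, Chapter 10]. Finding a minimal minimiser also takes just one minimisation, namely of the submodular function $(|V|+1)f(S)+|S|$. These facts matter only for the running time.

### 1.2 Congruency constraints and prior results

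Goemans and Ramakrishnan [2] showed that $f$ can be minimised over a *parity family*, such as the odd sets of a lattice, by guessing one element inside and one element outside an optimal set. Nägele [5] extended this approach to the following problem.

> **Generalised congruency constrained submodular minimisation (GCSM).** The input consists of a submodular function $f\colon\mathcal L\to\mathbb Z$, sets $S_1,\dots,S_k\subseteq V$, integers $r_1,\dots,r_k$ and a modulus $m\in\mathbb Z_{>0}$. The task is to minimise $f$ over
> $$\mathcal F=\{S\in\mathcal L : |S\cap S_i|\equiv r_i \pmod m\ \text{ for } i=1,\dots,k\}.$$

The case $k=1$, $S_1=V$ is called *congruency constrained submodular minimisation (CSM)*. The main result of [5], which also appears in the paper of Nägele, Sudakov and Zenklusen [6], reads as follows.

**Theorem 1.1** ([5, Theorems 1.4 and 1.5]). *If $m$ is a prime power, then a GCSM problem with $k$ constraints and modulus $m$ can be solved using $O(|V|^{2k(m-1)})$ submodular minimisations over sublattices of $\mathcal L$. In particular, $O(|V|^{2(m-1)})$ of them suffice for a CSM problem.*

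The proofs in [5, 6] have two stages.

1. A failure of the guessing algorithm is shown to produce an intersection-closed system of infeasible sets that covers all small subsets of a feasible set. This stage uses an induction over intersections and an auxiliary submodular function for breaking ties.
2. Such systems are shown not to exist. To this end, they are transformed into systems on other ground sets, until inclusion-exclusion gives a contradiction.

Brakensiek, Gopi and Guruswami [1] simplified the second stage. They translate the set systems into polynomials representing NAND modulo $m$, and then bound the covering number of those polynomials when $m$ is a prime power. Their analysis, combined with the first stage of [6], is the simplest earlier proof that we know of. More recently, Mizutani [4] applied the same guessing algorithm to a different class of families, incomparable with the congruency constrained ones.

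### 1.3 Our contribution

For disjoint $A,B\subseteq V$, consider the sublattice
$$\mathcal L_{AB}=\{S\in\mathcal L : A\subseteq S\subseteq V\setminus B\}.$$
We give a new proof of the following structural statement, which is the strongest form of the result in [5] (Theorems 2.3 and 2.4 there, together with Remark 3.6).

**Theorem 1.2.** *Consider a GCSM problem with $k$ constraints and prime power modulus $m$, and let $T$ be a minimal minimiser of $f$ over $\mathcal F$. Then there are $A\subseteq T$ and $B\subseteq V\setminus T$ with $|A|,|B|\le k(m-1)$ such that $T$ is the unique minimal minimiser of $f$ over $\mathcal L_{AB}$.*

The new step is Lemma 3.2. It starts from a polynomial describing the constraints and reads the set $A$ off one of its terms. If that term fails, submodularity shows that it can be deleted. Consequently, no intersection-closed system has to be built, translated or ruled out. The argument uses no inclusion-exclusion, no bound on representations of NAND and no perturbation of $f$. It also treats all $k$ at once.

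The other ingredients are known. The algorithm, the separate treatment of subsets and supersets of $T$, and the two ways in which we apply the submodular inequality come from [2, 5, 6]. Polynomials enter the problem in [5, 6] as cardinality transformations, and in [1] as representations of Boolean functions. Lemma 4.1 is classical, and a version of it appears in [5, Section 4.4]; we prove it with the group ring identity used by Olson [7]. Choosing an expression with the fewest terms is a familiar device, for instance from Artin's proof of the independence of characters.

### 1.4 Organisation of the paper

Section 2 recalls the algorithm and derives Theorem 1.1 from Theorem 1.2. Sections 3 and 4 contain the whole proof of Theorem 1.2 and rely on no cited result. Section 5 comments on the scope of the argument.

## 2 The partial enumeration procedure

We first recall the algorithm of [5, 6] and count the minimisations that it performs.

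> **Algorithm 2.1: Partial enumeration of order $d$.**
>
> 1. For each pair of disjoint sets $A,B\subseteq V$ with $|A|,|B|\le d$ and $\mathcal L_{AB}\neq\emptyset$, compute a minimal minimiser of $f$ over $\mathcal L_{AB}$.
> 2. Among the computed sets that lie in $\mathcal F$, return one of smallest value. If there is none, report infeasibility.

**Proof of Theorem 1.1, assuming Theorem 1.2.** Run the algorithm with $d=k(m-1)$. If $\mathcal F=\emptyset$, it correctly reports infeasibility. Otherwise, by Theorem 1.2, step 1 finds every minimal minimiser of $f$ over $\mathcal F$, so step 2 returns an optimal set. The set $V$ has at most $|V|^d+1$ subsets of size at most $d$. Hence step 1 performs $O(|V|^{2d})$ minimisations. $\square$

## 3 A sufficient condition for correctness

In this section, we show that the algorithm is correct on every family described by the non-vanishing of a polynomial of degree at most $d$. Congruences play no role yet.

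Our polynomials have variables $x_v$ for $v\in V$ and coefficients in a commutative ring. We write $P(S)$ for the value of $P$ at the indicator vector of $S\subseteq V$. A *term* of $P$ is a monomial with non-zero coefficient, and its *support* is the set of all $v$ for which $x_v$ occurs in it. Thus
$$P(S)\ \text{ is the sum of the coefficients of the terms with support contained in } S. \tag{3.1}$$

**Theorem 3.1.** *Let $f\colon\mathcal L\to\mathbb Z$ be submodular, let $P$ be a polynomial of degree at most $d$, and let $T$ be a minimal minimiser of $f$ over $\mathcal F=\{S\in\mathcal L: P(S)\ne0\}$. Then there are $A\subseteq T$ and $B\subseteq V\setminus T$ with $|A|,|B|\le d$ such that $T$ is the unique minimal minimiser of $f$ over $\mathcal L_{AB}$.*

Both $A$ and $B$ come from the next lemma.

**Lemma 3.2.** *Let $f\colon\mathcal L\to\mathbb Z$ be submodular, let $T\in\mathcal L$, and let $\tau\le f(T)$. Call a set $S\in\mathcal L$* cheap *if $S\subsetneq T$ and $f(S)\le\tau$. Suppose that some polynomial of degree at most $d$ vanishes on all cheap sets, but not on $T$. Then some $A\subseteq T$ with $|A|\le d$ is contained in no cheap set.*

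**Proof.** Choose such a polynomial $P$ with the fewest terms. As $P(T)\neq0$, some term has support $A\subseteq T$, and $|A|\le d$. Suppose that a cheap set contains $A$. Among all such sets, let $C$ be one of smallest value.

If $S$ is cheap, then so is $S\cap C$. Indeed, $A\subseteq S\cup C\subseteq T$, so $S\cup C$ either is a cheap set containing $A$ or has value at least $\tau$. In both cases $f(S\cup C)\ge f(C)$, and hence
$$f(S\cap C)\le f(S)+f(C)-f(S\cup C)\le f(S)\le\tau .$$

Now delete from $P$ all terms with support contained in $C$. At least one term is deleted, because $A\subseteq C$. By (3.1), the remaining polynomial $Q$ satisfies
$$Q(S)=P(S)-P(S\cap C)\qquad\text{for all }S\subseteq V .$$
So $Q$ vanishes on all cheap sets, while $Q(T)=P(T)-P(C)=P(T)\ne0$. This contradicts the choice of $P$. $\square$

**Proof of Theorem 3.1.** Since $T$ is a minimal minimiser over $\mathcal F$, the polynomial $P$ vanishes on every $S\in\mathcal L$ with $S\subsetneq T$ and $f(S)\le f(T)$. Lemma 3.2 with $\tau=f(T)$ gives $A\subseteq T$ with $|A|\le d$ such that
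$$f(S)>f(T)\qquad\text{for all }S\in\mathcal L\text{ with }A\subseteq S\subsetneq T. \tag{3.2}$$

The polynomial $P$ also vanishes on every $S\in\mathcal L$ with $f(S)\le f(T)-1$. We pass to complements. The function $X\mapsto f(V\setminus X)$ is submodular on the lattice $\{V\setminus S:S\in\mathcal L\}$. Substituting $1-x_v$ for each $x_v$ shows that $X\mapsto P(V\setminus X)$ is given by a polynomial of degree at most $d$. Lemma 3.2, applied to these with the set $V\setminus T$ and $\tau=f(T)-1$, gives $B\subseteq V\setminus T$ with $|B|\le d$ such that
$$f(S)\ge f(T)\qquad\text{for all }S\in\mathcal L\text{ with }T\subseteq S\subseteq V\setminus B. \tag{3.3}$$

Finally, let $S\in\mathcal L_{AB}$. Using submodularity, (3.3) and (3.2) in this order, we get
$$f(S)\ \ge\ f(S\cap T)+f(S\cup T)-f(T)\ \ge\ f(S\cap T)\ \ge\ f(T),$$
where the last inequality is strict unless $T\subseteq S$. Thus $T\in\mathcal L_{AB}$ is a minimiser over $\mathcal L_{AB}$ and is contained in every other one. $\square$

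## 4 Congruency constraints with prime power moduli

To apply Theorem 3.1, it remains to describe a congruency constraint by a polynomial of low degree.

**Lemma 4.1.** *Let $m$ be a power of a prime $p$, let $U\subseteq V$ and let $r\in\mathbb Z$. There is a polynomial $P$ over $\mathbb F_p$ of degree at most $m-1$ such that, for all $S\subseteq V$, we have $P(S)=1$ if $|S\cap U|\equiv r\pmod m$, and $P(S)=0$ otherwise.*

**Proof.** We may assume $0\le r<m$. The ring $R=\mathbb F_p[z]/(z^m-1)$ has the basis $1,z,\dots,z^{m-1}$ over $\mathbb F_p$. Since $m$ is a power of $p$, we have $(z-1)^m=z^m-1=0$ in $R$. Therefore
$$\prod_{v\in U}\bigl(1+(z-1)x_v\bigr)=\sum_{A\subseteq U}(z-1)^{|A|}\prod_{v\in A}x_v$$
is a polynomial over $R$ of degree at most $m-1$ in the variables $x_v$. Its value at $S$ is the basis element $z^{|S\cap U|}$, which equals $z^r$ exactly when $|S\cap U|\equiv r\pmod m$. To obtain $P$, replace each coefficient by its coordinate at $z^r$. $\square$

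**Proof of Theorem 1.2.** Multiply the $k$ polynomials that Lemma 4.1 gives for the pairs $(S_i,r_i)$. The product $P$ has degree at most $k(m-1)$, and $\mathcal F=\{S\in\mathcal L:P(S)\ne0\}$. Now apply Theorem 3.1. $\square$

**Remark 4.2.** The same proof covers weighted constraints $\sum_{v\in S}w_i(v)\equiv r_i\pmod{m_i}$, where $w_i\colon V\to\mathbb Z_{\ge0}$ and all $m_i$ are powers of one prime. In Lemma 4.1, use the factors $1+(z^{w_i(v)}-1)x_v$ for $v\in V$. Since $z-1$ divides $z^{w_i(v)}-1$, the degree is again at most $m_i-1$. Partial enumeration of order $\sum_i(m_i-1)$ is therefore correct for these constraints.

## 5 Conclusion

Correctness of partial enumeration for prime power moduli follows from two independent facts. Order $d$ suffices for any constraint $P(S)\neq0$ of degree at most $d$, and a congruence modulo a prime power $m$ is such a constraint with $d=m-1$. For CSM problems, this order cannot be lowered in general [5, Proposition 3.19].

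The assumption on $m$ enters only through the identity $(z-1)^m=z^m-1$ in characteristic $p$. If $m$ has two distinct prime factors, this identity fails for every prime $p$. Our argument does not address the question, raised in [5, 6], of whether CSM problems can be solved in polynomial time for every constant modulus.
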